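\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[tworuled,linesnumbered,noline,noend]{algorithm2e}
\usepackage{amsmath,amsthm,amssymb,mathtools,float}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\be}{\mathbb{E}}
\newcommand{\bp}{\mathbb{P}}
\newcommand{\bo}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Fin}{\mathrm{In}}
\newcommand{\Fout}{\mathrm{Out}}
\newcommand{\dt}{\,\mathrm{d}t}

\begin{document}
\title{\textbf{Prophet Trading with Non-Identical Prices:\\ The Optimal Ratio under Stochastic Dominance}}
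\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{prophet trading}, a trader with no initial inventory meets unit-supply sellers and unit-demand buyers one at a time, and competes with a prophet in expected \emph{gain from trade} (GFT). Chen, Hu, Wang and Ye showed that the optimal competitive ratio is~2 for i.i.d.\ prices in random order. General independent prices admit no finite ratio, and they asked whether a constant is possible when the buyer distribution stochastically dominates the seller distribution.

We prove that the optimal ratio is still exactly~2, even when each agent draws its price independently from its own known distribution. For a uniformly random order, it suffices that every buyer dominates every seller in the second order. For an arbitrary known order with arbitrary storage limits, it suffices that every buyer dominates every earlier seller in the first order. For an unknown adversarial order, no constant is possible.

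The known-order result comes from a new prophet inequality for matroids, which needs no dominance assumption. For any matroid and any independent integrable weights, of either sign, an online threshold algorithm selects a basis whose expected weight is at least the average of two numbers: the prophet's expected weight, and the expected weight of a minimum basis when the weights are coupled comonotonically. This inequality strengthens the Kleinberg--Weinberg theorem and is unchanged by a common shift of the weights. It can therefore bound the improvement over an initial allocation, which is what GFT measures.
\end{abstract}

\section{Introduction}

A prophet inequality compares irrevocable online decisions with decisions made in hindsight. If one item is offered to a sequence of buyers with independent nonnegative values drawn from known distributions, a single threshold earns half of the expected maximum value \cite{KS78,SC84}. Kleinberg and Weinberg \cite{KW12} proved that the factor of one half persists when the set of accepted buyers must be independent in a matroid. Both results allow every buyer to have a different distribution. Both also assume that the items cost nothing.

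\paragraph{Prophet trading model.}
Chen, Hu, Wang and Ye \cite{CHWY26} introduced a model in which the items have to be bought. A \emph{trader} starts with nothing and meets $n$ buyers and $m$ sellers in uniformly random order. Each of these \emph{agents} names a price for one item, and the trader accepts or declines on the spot. Only an item in stock can be sold. The objective is the expected \emph{gain from trade} (GFT), that is, receipts minus payments, and the benchmark is a prophet who sees the order and the prices beforehand.

For i.i.d.\ prices, Chen et al.\ proved that the optimal competitive ratio is~2. They also observed that one buyer and one seller with different distributions already rule out every finite ratio. In a typical market, however, the two sides differ in a particular direction: buyers tend to value the good more than sellers do. Accordingly, they asked whether a constant ratio is achievable when the buyer distribution first-order stochastically dominates the seller distribution \cite[Section~5]{CHWY26}.

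Standard prophet inequalities do not answer this question. GFT equals the final welfare minus the value that the sellers held at the start. If this initial value is large, an allocation with half of the optimal welfare can have very negative GFT.

\paragraph{Our contributions.}
We show that under stochastic dominance the optimal ratio is exactly~2. We assume throughout that prices are independent, with known distributions and finite means, but no two agents need share a distribution.

Our main theorem concerns the online selection of a basis of an arbitrary matroid. Let the elements have independent real weights $X_e$. Let $\widetilde X$ be the \emph{comonotone} vector with the same marginals, in which all elements receive the same uniformly random quantile. We give a deterministic algorithm with fixed thresholds (Algorithm~\ref{alg:matroid}) that, in every arrival order, selects a basis $A$ with
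\begin{equation}\label{eq:main}
 \be[X(A)]\ \ge\ \frac12\,\be\Big[\max_{B\text{ basis}}X(B)\Big]+\frac12\,\be\Big[\min_{B\text{ basis}}\widetilde X(B)\Big].
\end{equation}
For nonnegative weights, discarding the last term gives the bound of Kleinberg and Weinberg. That term is what makes \eqref{eq:main} useful for trade. Suppose that the bases are the possible sets of final owners, and that each buyer first-order dominates each seller it could replace. Then the sellers form a minimum basis at every quantile. Subtracting their expected value from both sides of \eqref{eq:main} leaves a 2-competitive guarantee for GFT. This covers prophet trading in any known order with any storage limits. Without dominance, the same guarantee holds up to an explicit additive term.

We then treat the random-order model of \cite{CHWY26}. It needs a separate argument, because the matroid depends on the order, which the trader does not know. Algorithm~\ref{alg:random} sets one threshold when the first seller appears and keeps it to the end. We prove that it is 2-competitive whenever every buyer dominates every seller in the \emph{second} order, a weaker requirement than first-order dominance. This answers the question of Chen et al.\ with the best possible constant. The proof rests on two inequalities that compare how often the trader has no stock with how often it has too much.

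Table~\ref{tab:results} lists the results, along with two settings in which no constant ratio exists.

\begin{table}[H]
\caption{Competitive ratios for GFT with independent prices and no initial inventory}\label{tab:results}
\centering\small
\begin{tabular}{llcl}
\hline
Setting & Assumption on prices & Ratio & Reference\\
\hline
random order & i.i.d. & 2 (tight) & \cite{CHWY26}\\
random order & second-order dominance & 2 (tight) & Theorem~\ref{thm:random}\\
known order, storage limits & first-order dominance & 2 (tight) & Corollary~\ref{cor:known}\\
matroid market, any order & first-order dominance & 2 (tight) & Theorem~\ref{thm:market}\\
random or known order & equal means & $\infty$ & \cite{CCD23,CHWY26}, Theorem~\ref{thm:lower}\\
unknown adversarial order & first-order dominance & $\ge m$ & Theorem~\ref{thm:lower}\\
\hline
\end{tabular}
\end{table}

\paragraph{Related work.}
The closest work is that of Chen et al.\ \cite{CHWY26}. We use their method of bounding the random-order prophet, in which every trade is split at a common price. Their algorithm holds at most one item and uses a quantile of the common distribution as its threshold. Ours may hold one item for each remaining buyer, and its threshold balances expected surpluses.

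Correa et al.\ \cite{CCD23} introduced trading prophets, where each price is available for both buying and selling. They obtained the ratio~2 for i.i.d.\ prices and a constant for independent prices in random order. For independent prices in a fixed order, positive results have relied on initial stock. Azar et al.\ \cite{ABLV25} obtained the tight ratio~3 with one initial item and unit capacity. Aggarwal et al.\ \cite{AGWZ26a,AGWZ26b} allowed distinct buying and selling prices in each step. They obtained the ratio~3 for unit capacity and $1+O(\sqrt{\log k/k})$ with $k$ initial items. These results need no dominance, but they give no guarantee to a trader who starts empty. Cohen \cite{Coh26} studied long-run GFT under stationary Poisson arrivals, where the initial and final stock do not matter. He also uses prices that equalize buyer-side and seller-side contributions. Assumptions that place buyers above sellers are familiar from offline two-sided markets \cite{McA08,BGG20}.

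For matroids with nonnegative weights, Feldman, Svensson and Zenklusen \cite{FSZ16} ran greedy algorithms on a chain of minors. Kalantarzadeh and Pashkovich \cite{KP26} achieved the ratio~2 with fixed thresholds on such a decomposition. MacRury, Nuti and Vondr\'ak \cite{MNV26} used related decompositions for matchoids, and Abdi et al.\ \cite{ABHM26} used them against an adversary who sees all weights. Algorithm~\ref{alg:matroid} has the same architecture. The new difficulty is that it must complete a basis, so it loses from forced acceptances as well as from forced rejections. We control both losses by one supermodular function built from the comonotone coupling. Our analysis also uses monotonicity of maximizers \cite{Top78}, the decomposition method for submodular functions \cite{Fuj05}, and an argument in the spirit of the activity decomposition of Etienne and Las Vergnas \cite{EL98}. Forced acceptance is also the main obstacle in prophet inequalities for cost minimization \cite{LM22}.

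\paragraph{Paper organization.}
Section~\ref{sec:pre} defines the models and states the lower bounds. Section~\ref{sec:matroid} proves \eqref{eq:main} and applies it to trade. Section~\ref{sec:random} handles random order, and Section~\ref{sec:conclusion} lists open questions. The appendices prove the lower bounds and the inventory lemma of Section~\ref{sec:random}.

\section{Preliminaries}\label{sec:pre}

Let $\cB$ be a set of $n$ buyers, let $\cS$ be a set of $m$ sellers, and put $N=\cB\cup\cS$. Agent $e$ has a price $X_e$. The prices are independent and integrable, and the trader knows their distributions. An arriving agent reveals its identity and its price. We write $X(Z)=\sum_{e\in Z}X_e$, and we abbreviate $Z\cup\{e\}$ and $Z\setminus\{e\}$ to $Z+e$ and $Z-e$.

\paragraph{Prophet trading.}
Here prices are nonnegative and the initial stock is zero. The trader may buy one item from an arriving seller, and may sell one item to an arriving buyer if its stock is positive. We consider two arrival models.
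\begin{itemize}
\item In the \emph{random-order model} of \cite{CHWY26}, the order is uniform, independent of the prices, and unknown to the trader. Storage is unlimited.
\item In the \emph{known-order model}, the order is arbitrary and announced in advance. The stock after the $i$-th arrival may not exceed a given limit $c_i\in\{0,1,2,\dots\}\cup\{\infty\}$.
\end{itemize}
The prophet knows the order and the prices and obeys the same constraints. We may assume that it ends with no stock, since it could otherwise cancel the last purchase it made while empty. We write $\alg$ and $\opt$ for the GFT of the trader and of the prophet. An algorithm is \emph{$\alpha$-competitive} on a class of instances if $\alpha\,\be[\alg]\ge\be[\opt]$ on each of them.

\paragraph{Price distributions.}
For $T\in\mathbb R$, the \emph{upside} and the \emph{downside} of agent $e$ are
\[
 U_e(T)=\be[(X_e-T)^+]=\int_T^\infty\bp(X_e>t)\dt,\qquad
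 D_e(T)=\be[(T-X_e)^+]=\int_{-\infty}^T\bp(X_e\le t)\dt .
\]
Buyer $b$ \emph{first-order dominates} seller $s$ if $\bp(X_b>t)\ge\bp(X_s>t)$ for all $t$. It \emph{second-order dominates} $s$ if $D_b(T)\le D_s(T)$ for all $T$. The first condition implies the second, and identical distributions satisfy both.

Let $\xi$ be uniform on $(0,1)$. The \emph{comonotone prices} are $\widetilde X_e=\inf\{t:\bp(X_e\le t)\ge\xi\}$, with the same $\xi$ for all $e$. Each $\widetilde X_e$ is distributed as $X_e$. If $b$ first-order dominates $s$, then $\widetilde X_b\ge\widetilde X_s$ for every value of~$\xi$.

\paragraph{Matroid markets.}
Let $\cM$ be a known matroid on $N$, with rank function $r$ and closure operator $\cl$; see \cite{Oxl11} for the standard facts that we use. In \emph{online basis selection}, each element is accepted or rejected on arrival, and the accepted elements must form a basis at the end. Prices may now be negative. The order need not be known. An adversary may choose each next element after seeing the prices revealed so far, but it has no information on the realizations of the others.

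A \emph{matroid market} is an instance in which $\cS$ is a basis. A basis $B$ stands for the set of final owners: the sellers in $\cS\setminus B$ sell and the buyers in $B\setminus\cS$ buy. Its GFT is $X(B)-X(\cS)$, and the prophet chooses a basis of maximum weight.

\paragraph{Competitive ratio lower bounds.}
Parts (a) and (b) below are from \cite{CCD23,CHWY26}. Part (c) is a standard unknown-horizon argument; compare \cite{HKS07}. The short proofs are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
The following hold for all online algorithms, including randomized ones.
\begin{enumerate}[(a)]
\item For $n=m=1$ and i.i.d.\ prices, no ratio below $2$ is achievable in random order, in known order, or in matroid markets.
\item For $n=m=1$ and prices with equal means, no finite ratio is achievable in any of these models.
\item If the order in prophet trading is adversarial and unknown, no ratio below $m$ is achievable, even with deterministic prices and a single buyer whose price is the highest.
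\end{enumerate}
\end{theorem}

\section{Matroid markets}\label{sec:matroid}

In this section we prove \eqref{eq:main}. The roles of buyer and seller play no part until Section~\ref{sec:gft}. A loop lies in no basis and a coloop lies in every basis, so each contributes equally to the two sides of \eqref{eq:main}. We reject all loops, accept all coloops, and assume from now on that $\cM$ is nonempty and has neither. Put
\[
 \Phi=\be\Big[\min_{B\text{ basis}}\widetilde X(B)\Big]
 \qquad\text{and}\qquad
 L_t=\{e\in N:\widetilde X_e\le t\}\quad(t\in\mathbb R).
\]

\subsection{The prophet}

A \emph{threshold chain} consists of sets $\emptyset=Z_0\subsetneq Z_1\subsetneq\dots\subsetneq Z_\ell=N$ and real numbers $T_1\ge\dots\ge T_\ell$. Its $j$-th \emph{block} is $Z_j\setminus Z_{j-1}$, and we put $T(e)=T_j$ for each $e$ in that block. Let $Z(t)=\{e:T(e)>t\}$, which is always one of the sets $Z_j$. The \emph{value} of the chain is
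\[
 \Lambda=\sum_{j=1}^{\ell}T_j\big(r(Z_j)-r(Z_{j-1})\big)+\sum_{e\in N}U_e(T(e)).
\]

\begin{lemma}\label{lem:prophet}
Every threshold chain satisfies $\be[\max_B X(B)]\le\Lambda$ and
\begin{equation}\label{eq:gap}
 \Lambda-\Phi=\int_{-\infty}^{\infty}\be\Big[\,\big|N\setminus(Z(t)\cup L_t)\big|-r(N)+r(Z(t))+r(L_t)\Big]\dt .
\end{equation}
\end{lemma}
\begin{proof}
The greedy algorithm shows that the first sum in $\Lambda$ is the maximum of $\sum_{e\in B}T(e)$ over all bases. Since $X_e\le T(e)+(X_e-T(e))^+$, the upper bound follows.

A maximum basis for the weights $T(e)$ has exactly $r(Z(t))$ elements of weight above $t$. A minimum basis for $\widetilde X$ has exactly $r(N)-r(L_t)$ elements of weight above $t$. Any two real lists of equal length satisfy
\[
 \sum_i x_i-\sum_i y_i=\int_{-\infty}^\infty\big(|\{i:x_i>t\}|-|\{i:y_i>t\}|\big)\dt .
\]
Hence the first sum in $\Lambda$ exceeds $\Phi$ by $\int\be[r(Z(t))-r(N)+r(L_t)]\dt$; Fubini's theorem applies because the prices are integrable. The second sum equals
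\[
 \int_{-\infty}^\infty\sum_{e\notin Z(t)}\bp(X_e>t)\dt=\int_{-\infty}^\infty\be\big|N\setminus(Z(t)\cup L_t)\big|\dt .\qedhere
\]
\end{proof}

\subsection{The thresholds}

An algorithm that accepts exactly the prices above a threshold $T$ must sometimes be overruled in order to produce a basis. A forced rejection of $e$ costs $U_e(T)$ in expectation, and a forced acceptance costs $D_e(T)$. We define two set functions that pay for these losses. For $Z\subseteq N$, let
\[
 \gamma_t(Z)=\be\big[\,|Z\setminus L_t|-r(Z\cup L_t)+r(L_t)\big],\qquad
 \eta_t(Z)=\be\big[r(L_t)-r(Z\cap L_t)\big],
\]
and let
\[
 G_T(Z)=\int_T^\infty\gamma_t(Z)\dt,\qquad H_T(Z)=\int_{-\infty}^T\eta_t(Z)\dt,\qquad f_T=G_T+H_T .
\]
We have $0\le\gamma_t(Z)\le\sum_e\bp(X_e>t)$ and $0\le\eta_t(Z)\le\sum_e\bp(X_e\le t)$. So both integrals are finite and continuous in $T$. Moreover, $G_T\to0$ as $T\to\infty$, and $H_T\to0$ as $T\to-\infty$.

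\begin{lemma}\label{lem:marginal}
The following hold for every $T$.
\begin{enumerate}[(a)]
\item $G_T$ is nondecreasing, $H_T$ is nonincreasing, and both are supermodular.
\item If $e\in\cl(Z)\setminus Z$, then $G_T(Z+e)-G_T(Z)=U_e(T)$.
\item If $e\notin\cl(Z)$, then $H_T(Z)-H_T(Z+e)=D_e(T)$.
\item If $T\le T'$, then $f_T-f_{T'}$ is a nondecreasing set function.
\end{enumerate}
\end{lemma}
\begin{proof}
For $e\notin Z$, the definitions give
\begin{align*}
 \gamma_t(Z+e)-\gamma_t(Z)&=\bp\big(e\notin L_t,\ e\in\cl(Z\cup L_t)\big),\\
 \eta_t(Z)-\eta_t(Z+e)&=\bp\big(e\in L_t,\ e\notin\cl(Z\cap L_t)\big).
\end{align*}
Both quantities are nonnegative. The first is nondecreasing in $Z$ and the second is nonincreasing in $Z$, which proves (a). If $e\in\cl(Z)$, the first equals $\bp(X_e>t)$. If $e\notin\cl(Z)$, the second equals $\bp(X_e\le t)$. Integration gives (b) and (c). Finally, $f_T-f_{T'}=\int_T^{T'}(\gamma_t-\eta_t)\dt$, which gives~(d).
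\end{proof}

We call a threshold chain \emph{balanced} if, for every $j$, both $Z_{j-1}$ and $Z_j$ maximize $f_{T_j}$ over all subsets of $N$.

\begin{lemma}\label{lem:chain}
A balanced threshold chain exists.
\end{lemma}
\begin{proof}
Suppose that $T\le T'$, that $Z$ maximizes $f_T$, and that $Z'$ maximizes $f_{T'}$. By Lemma~\ref{lem:marginal}(a) and~(d),
\[
 0\ge f_T(Z\cup Z')-f_T(Z)\ge f_T(Z')-f_T(Z\cap Z')\ge f_{T'}(Z')-f_{T'}(Z\cap Z')\ge0 .
\]
Thus
\begin{equation}\label{eq:lattice}
 Z\cup Z'\text{ maximizes }f_T\qquad\text{and}\qquad Z\cap Z'\text{ maximizes }f_{T'} .
\end{equation}

If $Z\ne\emptyset$, then $\eta_t(\emptyset)-\eta_t(Z)\to r(Z)\ge1$ as $t\to\infty$, because there are no loops. So $\emptyset$ maximizes $f_T$ for all large $T$. If $Z\ne N$, then $\gamma_t(N)-\gamma_t(Z)\to|N\setminus Z|-r(N)+r(Z)\ge1$ as $t\to-\infty$, because there are no coloops. So $N$ maximizes $f_T$ for all sufficiently negative $T$.

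It now suffices to prove the following statement. Let $P\subsetneq Q$ and $T^-\le T^+$, where $P$ maximizes $f_{T^+}$ and $Q$ maximizes $f_{T^-}$. Then there is a chain from $P$ to $Q$, with nonincreasing thresholds in $[T^-,T^+]$, that satisfies the balance condition.

We use induction on $|Q\setminus P|$. By continuity, some $T\in[T^-,T^+]$ has $f_T(P)=f_T(Q)$. If this common value is the maximum of $f_T$, take a single block with threshold $T$. Otherwise, let $Z$ maximize $f_T$. By \eqref{eq:lattice}, so does $Z^*=(Z\cup P)\cap Q$, and therefore $P\subsetneq Z^*\subsetneq Q$. Apply the induction hypothesis to $(P,Z^*)$ on $[T,T^+]$ and to $(Z^*,Q)$ on $[T^-,T]$, and concatenate the two chains.
\end{proof}

The construction takes polynomial time, given a rank oracle, when the distributions have explicitly listed finite supports and rational data. In that case $f_T(Z)$ is piecewise linear in $T$ with breakpoints at the support points, and the recursion can start from the smallest and largest of these points. It makes fewer than $2|N|$ calls. Each call solves one piecewise linear equation and minimizes the submodular function $-f_T$, which is possible in polynomial time \cite{GLS81}.

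\subsection{The threshold algorithm}

Algorithm~\ref{alg:matroid} builds a basis of each minor $(\cM|Z_j)/Z_{j-1}$ separately. The sets $A_j$ and $R_j$ hold the accepted and rejected elements of block $j$. The price of an element is consulted only when both decisions are feasible.

\begin{algorithm}[ht]
\caption{\sc Online basis selection}\label{alg:matroid}
Compute a balanced threshold chain $(Z_j,T_j)$\;
$A_j\leftarrow\emptyset$ and $R_j\leftarrow\emptyset$ for all $j$\;
\For{\em each arriving element $e$, lying in block $j$}{
  \uIf{$e\in\cl(Z_{j-1}\cup A_j)$}{add $e$ to $R_j$\tcp*{$e$ is forced out}}
  \uElseIf{$r(Z_j\setminus(R_j+e))<r(Z_j)$}{add $e$ to $A_j$\tcp*{$e$ is forced in}}
  \uElseIf{$X_e>T_j$}{add $e$ to $A_j$\;}
  \Else{add $e$ to $R_j$\;}
}
\Return $A=A_1\cup\dots\cup A_\ell$\;
\end{algorithm}

The algorithm maintains the two invariants
\begin{equation}\label{eq:invariant}
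 r(Z_{j-1}\cup A_j)=r(Z_{j-1})+|A_j|\qquad\text{and}\qquad r(Z_j\setminus R_j)=r(Z_j).
\end{equation}
The only case that needs comment is a forced rejection. There $e$ is spanned by $Z_{j-1}\cup A_j\subseteq Z_j\setminus(R_j+e)$, so the second invariant survives. At the end, $Z_{j-1}\cup A_j=Z_j\setminus R_j$. Hence $|A_j|=r(Z_j)-r(Z_{j-1})$, and by induction $A_1\cup\dots\cup A_j$ is a basis of $Z_j$. In particular, $A$ is a basis of $\cM$.

Let $\Fout_j$ and $\Fin_j$ be the sets of elements of block $j$ that are forced out and forced in. The next lemma bounds both kinds of loss together.

\begin{lemma}\label{lem:loss}
For every order, every realization of the prices and every $j$,
\[
 \sum_{e\in\Fout_j}U_e(T_j)+\sum_{e\in\Fin_j}D_e(T_j)
 \le\frac12\Big(G_{T_j}(Z_j)-G_{T_j}(Z_{j-1})+H_{T_j}(Z_{j-1})-H_{T_j}(Z_j)\Big).
\]
\end{lemma}
\begin{proof}
We omit $T_j$ from the notation. Let $P$ be the set of elements of block $j$ that were accepted without being forced. We first show that
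\begin{equation}\label{eq:span}
 \Fout_j\subseteq\cl(Z_{j-1}\cup P).
\end{equation}
Take $e\in\Fout_j$, and let $C$ be a minimal set of elements of block $j$, all accepted before $e$ arrived, with $e\in\cl(Z_{j-1}\cup C)$. For $a\in C$, minimality and the exchange property of closure show that $a$ is spanned by $Z_{j-1}\cup(C-a+e)$. No element of this set was in $R_j$ when $a$ arrived, so $a$ was not forced in. Thus $C\subseteq P$, which proves \eqref{eq:span}.

Put $Z=Z_{j-1}\cup P\cup\Fout_j$. Add the elements of $\Fout_j$ to $Z_{j-1}\cup P$ one by one. By \eqref{eq:span} and Lemma~\ref{lem:marginal}(a) and~(b),
\[
 \sum_{e\in\Fout_j}U_e=G(Z)-G(Z_{j-1}\cup P)\le G(Z)-G(Z_{j-1}).
\]
Next add the elements of $\Fin_j$ to $Z$ one by one. By \eqref{eq:span} and the first invariant in \eqref{eq:invariant}, each of them raises the rank. Lemma~\ref{lem:marginal}(a) and~(c) give
\[
 \sum_{e\in\Fin_j}D_e=H(Z)-H(Z\cup\Fin_j)\le H(Z)-H(Z_j).
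\]
The total is therefore at most $f(Z)-G(Z_{j-1})-H(Z_j)$. Since the chain is balanced, $f(Z)\le\frac12\big(f(Z_{j-1})+f(Z_j)\big)$. Substituting this bound completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\cM$ be any matroid whose elements have independent integrable real prices. For every arrival order, even one adapted to the prices already revealed, Algorithm~\ref{alg:matroid} selects a basis $A$ with
\[
 \be[X(A)]\ \ge\ \frac12\,\be\Big[\max_{B\text{ basis}}X(B)\Big]+\frac12\,\be\Big[\min_{B\text{ basis}}\widetilde X(B)\Big].
\]
\end{theorem}
\begin{proof}
For $e$ in block $j$,
\[
 (X_e-T_j)\bo_{e\in A}=(X_e-T_j)^+-(X_e-T_j)^+\bo_{e\in\Fout_j}-(T_j-X_e)^+\bo_{e\in\Fin_j}.
\]
The events $\{e\in\Fout_j\}$ and $\{e\in\Fin_j\}$ are settled before $X_e$ is revealed, so they are independent of $X_e$. Summing over $e$ and using $|A_j|=r(Z_j)-r(Z_{j-1})$, we get
\[
 \Lambda-\be[X(A)]=\sum_{j=1}^\ell\be\Big[\sum_{e\in\Fout_j}U_e(T_j)+\sum_{e\in\Fin_j}D_e(T_j)\Big].
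\]
Apply Lemma~\ref{lem:loss} and write each term as an integral over $t$. For a fixed $t$, the blocks with $T_j\le t$ contribute a telescoping sum in $\gamma_t$, and the blocks with $T_j>t$ contribute a telescoping sum in $\eta_t$. Hence
\begin{align*}
 2\big(\Lambda-\be[X(A)]\big)
 &\le\int_{-\infty}^\infty\Big(\gamma_t(N)-\gamma_t(Z(t))+\eta_t(\emptyset)-\eta_t(Z(t))\Big)\dt\\
 &=\int_{-\infty}^\infty\be\Big[\,\big|N\setminus(Z(t)\cup L_t)\big|-r(N)+r(Z(t)\cup L_t)+r(Z(t)\cap L_t)\Big]\dt\\
 &\le\Lambda-\Phi .
\end{align*}
The last step uses the submodularity of $r$ and \eqref{eq:gap}. So $\be[X(A)]\ge(\Lambda+\Phi)/2$, and the upper bound in Lemma~\ref{lem:prophet} finishes the proof.
\end{proof}

The examples in Appendix~\ref{app:lower} show that the theorem is sharp in two respects. The first rules out any convex combination that puts more than half of the weight on the prophet. The second shows that $\Phi$ cannot be replaced by $\min_B\be[X(B)]$, however small a positive weight the prophet receives.

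\subsection{Gain from trade}\label{sec:gft}

In a matroid market, call a seller $s$ and a buyer $b$ \emph{compatible} if $\cS-s+b$ is a basis. Define the \emph{dominance defect} of the market as
\[
 \Gamma=\be\Big[\max_{B\text{ basis}}\big(\widetilde X(\cS)-\widetilde X(B)\big)\Big]=\be[X(\cS)]-\Phi\ \ge 0 .
\]
It is the expected loss from the worst feasible set of trades when all agents sit at the same quantile.

\begin{theorem}\label{thm:market}
In every matroid market with independent integrable prices, Algorithm~\ref{alg:matroid} satisfies
\[
 2\,\be[\alg]\ \ge\ \be[\opt]-\Gamma .
\]
If each buyer first-order dominates each compatible seller, then $\Gamma=0$. The algorithm is then $2$-competitive, and no smaller ratio is achievable on this class.
\end{theorem}
\begin{proof}
Subtracting $\be[X(\cS)]$ from both sides of Theorem~\ref{thm:main} gives the inequality. Under dominance, $\widetilde X_b\ge\widetilde X_s$ for every compatible pair. A basis whose weight cannot be lowered by a single exchange is a minimum basis. Hence $\cS$ is a minimum basis for every value of $\xi$, and $\Gamma=0$. Optimality is Theorem~\ref{thm:lower}(a).
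\end{proof}

\begin{corollary}\label{cor:known}
Consider prophet trading in known order with independent prices and arbitrary storage limits. If every buyer first-order dominates every earlier seller, there is a $2$-competitive algorithm. No smaller ratio is achievable on this class.
\end{corollary}
\begin{proof}
Number the agents in order of arrival, and write $[i]=\{1,\dots,i\}$. If $B$ is the set of final owners, the stock after step $i$ is $|\cS\cap[i]|-|B\cap[i]|$. So the feasible plans that end with no stock correspond to the sets $B$ with
\[
 |B|=m\qquad\text{and}\qquad 0\le|\cS\cap[i]|-|B\cap[i]|\le c_i\quad\text{for all }i .
\]
These sets include $\cS$, and they are the bases of a lattice path matroid \cite{BMN03}. We check the exchange axiom directly. Let $B,B'$ be feasible, let $e\in B\setminus B'$, and put $d(i)=|B\cap[i]|-|B'\cap[i]|$, so that $d(0)=d(n+m)=0$. If $d(e)\ge1$, let $e'$ be the first index after $e$ at which $d$ decreases. Otherwise $d(e-1)\le-1$, and we let $e'$ be the last index before $e$ at which $d$ decreases. In both cases $e'\in B'\setminus B$, and each prefix count of $B-e+e'$ lies between those of $B$ and $B'$. Thus $B-e+e'$ is feasible.

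The trader knows this matroid, and a seller is compatible with a buyer only if it arrives first. Theorems~\ref{thm:market} and~\ref{thm:lower}(a) now give the result.
\end{proof}

A single seller with price zero who arrives first turns Corollary~\ref{cor:known} into the classical prophet inequality.

Theorem~\ref{thm:market} also applies when each buyer can use the items of only some sellers. Join every seller to its own item and every buyer to the items it can use. The possible sets of final owners are then the bases of a transversal matroid, and dominance is needed only between a buyer and the sellers whose items it can use. In this application the trader decides online who trades, and the items are assigned once all agents have arrived.

\section{Random-order trading}\label{sec:random}

We now turn to the model of \cite{CHWY26}. Nothing can be traded before the first seller $s_0$ arrives. Throughout this section we condition on the sequence of identities up to and including $s_0$. The prices remain independent, and the remaining agents arrive in uniformly random order. We discard the buyers who have already passed, so $\cB$ and $n$ now refer to the buyers after $s_0$. If there are none, the trader and the prophet both get zero. Assume therefore that $n\ge1$, and put
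\[
 \cS'=\cS-s_0\qquad\text{and}\qquad\beta=\frac n{n+1}.
\]

\subsection{The prophet}

The following bound adapts \cite[Lemma~3.1]{CHWY26} to our conditioning.

\begin{lemma}\label{lem:prophet-random}
For every $T$,
\[
 \be[\opt]\le\sum_{b\in\cB}U_b(T)+D_{s_0}(T)+\beta\sum_{s\in\cS'}D_s(T).
\]
\end{lemma}
\begin{proof}
The prophet makes equally many purchases and sales. Its GFT is therefore the sum of $X_b-T$ over its buyers and $T-X_s$ over its sellers. It buys from $s\in\cS'$ only if some buyer comes later. This event has probability $\beta$ and is independent of $X_s$.
\end{proof}

\subsection{The threshold algorithm}

We choose $T$ so that the two sides of the market contribute equally to this bound:
\begin{equation}\label{eq:balance}
 \sum_{b\in\cB}U_b(T)=D_{s_0}(T)+\beta\sum_{s\in\cS'}D_s(T)=:W .
\end{equation}
Such a $T$ exists, because the difference of the two sides is continuous, is nonnegative at $T=0$, and tends to $-\infty$ as $T\to\infty$. The choice does not depend on any realized price.

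In Algorithm~\ref{alg:random}, $h$ is the stock and $c$ is the number of buyers not yet processed. The algorithm keeps $0\le h\le c$, so it ends with no stock.

\begin{algorithm}[ht]
\caption{\sc Random-order trading}\label{alg:random}
Wait for the first seller $s_0$, and stop if no buyer remains\;
Choose $T$ by \eqref{eq:balance}; $h\leftarrow0$; $c\leftarrow n$\;
\For{\em each arriving agent $e$, starting with $s_0$}{
  \uIf{\em $e$ is a seller}{
    \If{\em $h<c$ and $X_e<T$}{buy from $e$; $h\leftarrow h+1$\;}
  }
  \Else{
    \If{\em $h\ge1$ and ($X_e>T$ or $h=c$)}{sell to $e$; $h\leftarrow h-1$\;}
    $c\leftarrow c-1$\;
  }
}
\end{algorithm}

A buyer is \emph{starved} if it finds $h=0$, and \emph{forced} if it finds $h=c$. A seller is \emph{blocked} if it finds $h=c$. Let $p_b$ be the probability that $b$ is starved, let $q_s$ be the probability that $s$ is not blocked, and let $\varphi$ be the expected number of forced buyers. The next lemma says that if even one buyer is often starved, then overstocking is correspondingly rare.

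\begin{lemma}\label{lem:inventory}
For every buyer $b\in\cB$,
\begin{enumerate}[(a)]
\item $q_s\ge\beta p_b$ for every $s\in\cS'$;
\item $\displaystyle 1+\sum_{s\in\cS'}q_s-\varphi\ \ge\ \big(1+\beta|\cS'|\big)\,p_b$.
\end{enumerate}
\end{lemma}

We prove the lemma in Appendix~\ref{app:inventory}. The proof uses only the randomness of the order and is valid for every threshold and every realization of the prices.

\begin{theorem}\label{thm:random}
Consider prophet trading in random order with independent prices. If every buyer second-order dominates every seller, then Algorithm~\ref{alg:random} is $2$-competitive. In particular, this holds under first-order dominance. No smaller ratio is achievable under either assumption.
\end{theorem}
\begin{proof}
We omit $T$ from the notation. The algorithm ends with no stock, so its GFT is the sum of $X_b-T$ over its sales and $T-X_s$ over its purchases. The state that an agent finds is independent of that agent's price, and $s_0$ is never blocked. Therefore
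\[
 \be[\alg]=\sum_{b\in\cB}(1-p_b)U_b+D_{s_0}+\sum_{s\in\cS'}q_sD_s-\sum_{b\in\cB}\bp(b\text{ is forced})\,D_b .
\]
Let $p=\max_bp_b$ and $\delta=\min_{s\in\cS}D_s\ge0$. By dominance, $D_b\le\delta$ for every buyer. Using \eqref{eq:balance} in the first two lines, we obtain
\begin{align*}
 \be[\alg]&\ge(1-p)W+D_{s_0}+\sum_{s\in\cS'}q_sD_s-\varphi\delta\\
 &=W+(1-p)D_{s_0}+\sum_{s\in\cS'}(q_s-\beta p)D_s-\varphi\delta\\
 &\ge W+\delta\Big(1-p+\sum_{s\in\cS'}(q_s-\beta p)-\varphi\Big)\ \ge\ W .
\end{align*}
The last two inequalities use parts (a) and (b) of Lemma~\ref{lem:inventory}, respectively. Lemma~\ref{lem:prophet-random} gives $\be[\opt]\le2W$. Averaging over the arrivals up to $s_0$ proves the guarantee, and Theorem~\ref{thm:lower}(a) proves optimality.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The ratio~2 for prophet trading does not depend on a common price distribution. For independent prices it holds under second-order dominance in random order, and under first-order dominance in known order and in matroid markets. Behind the last two results is a strengthening of the matroid prophet inequality, in which the comonotone minimum basis takes the place of zero as the reference point.

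Three questions seem natural. First, does Theorem~\ref{thm:main} extend to agents with non-identical distributions who trade several units at correlated prices? Our proof needs the event that an element is forced to be independent of its price, and this fails for the second unit of an agent. Second, can the distributions be replaced by a few samples per agent? Third, we have assumed, as in \cite{CHWY26}, that the trader observes the true prices. It remains to determine the best ratio under dominance for truthful and budget-balanced mechanisms.

\appendix

\section{Lower bound proofs}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (a) and (b), suppose first that the seller $s$ precedes the buyer $b$. This instance is also a matroid market of rank one. The best online GFT is $\be[(\be[X_b]-X_s)^+]$, and the prophet's is $\be[(X_b-X_s)^+]$. In random order, both quantities are halved.

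(a) Let each price equal $0,1,2$ with probabilities $\epsilon,1-2\epsilon,\epsilon$. The two quantities are $\epsilon$ and $2\epsilon-2\epsilon^2$. Let $\epsilon\to0$.

(b) Let $X_s=1$ and let $X_b$ be uniform on $\{0,2\}$. The two quantities are $0$ and $1/2$.

(c) Fix $C>1$. The buyer has price $C^m$, and seller $i$ has price $C^m-C^i$. In the order $\sigma_i$, the sellers arrive as $1,\dots,m$ and the buyer comes directly after seller $i$. The prophet then gains $C^i$. These orders are indistinguishable until the buyer appears. Let $\pi_i$ be the probability that the first purchase under $\sigma_m$ is from seller $i$, and choose $i$ with $\pi_i\le1/m$. Under $\sigma_i$, the trader gains at most $C^l$ if its first purchase is from seller $l\le i$, and at most zero otherwise. Its expected GFT is thus at most $(1/m+1/C)\,C^i$. Let $C\to\infty$.
\end{proof}

\section{Proof of Lemma~\ref{lem:inventory}}\label{app:inventory}

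Fix the buyer $b$. Both claims are linear in the probabilities involved, so we may fix all prices and average only over the order of $\cB\cup\cS'$. We write $p=p_b$.

Call a seller \emph{active} if its price is below $T$, and a buyer \emph{active} if its price is above $T$. The run of the algorithm depends only on the order and on who is active. Let $\iota=1$ if $s_0$ is active and $\iota=0$ otherwise. Let $k$ be the number of active sellers in $\cS'$.

Define a walk $I$ that has value $\iota$ just after $s_0$. It moves to $I+1$ at an active seller, moves to $(I-1)^+$ at an active buyer, and stays put at an inactive agent. Induction over the arrivals gives three facts.
\begin{enumerate}[(F1)]
\item We always have $h=\min\{I,c\}$. So a buyer is starved exactly when it finds $I=0$, and an agent is forced or blocked exactly when it finds $I\ge c$.
\item The difference $I-c$ never decreases.
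\item Making a buyer inactive, or a seller active, does not lower $I$ at any time.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:inventory}(a)]
Making $s$ inactive leaves $q_s$ unchanged and does not decrease $p$. Making $b$ inactive leaves $p$ unchanged and does not increase $q_s$. We may therefore assume that both are inactive.

Pair each order with the order in which $b$ and $s$ are interchanged. The two orders have the same walk. Let $I'$ and $I''$ be its values at the earlier and the later of the two positions. Then $b$ is starved in exactly $\bo_{I'=0}+\bo_{I''=0}$ of the two orders.

Consider the order in which $s$ precedes $b$. If $I'=0$, then $s$ is not blocked, since $b$ is still to come. If $I''=0$, then $b$ finds $I<c$, so by (F2) $s$ is again not blocked. In the other order, $s$ is not blocked if $I''=0$ and some buyer follows $s$. Summing over the pairs gives $q_s\ge p-\bp(\mathcal E)$, where
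\[
 \mathcal E=\{b\text{ is starved, $s$ follows all buyers, and $s$ finds }I=0\}.
\]
Condition on the relative order of the $n$ buyers and the $k$ active sellers. This determines whether $b$ is starved, and $s$ is equally likely to lie in each of the $n+k+1$ resulting slots. The event $\mathcal E$ requires $s$ to lie in the slot directly after the last buyer. Hence $\bp(\mathcal E)\le p/(n+1)$, and $q_s\ge\beta p$.
\end{proof}

For part (b) we need a standard ballot computation.

\begin{lemma}\label{lem:ballot}
Start from $\iota$ and apply $K$ steps $x\mapsto x+1$ and $d$ steps $x\mapsto(x-1)^+$ in uniformly random order. The final value is $\max\{\iota+K-d,\,V\}$, where $V\ge0$ is the largest excess of up-steps over down-steps in a suffix of the sequence. If $K\le d+1$, then
\[
 \bp(V=0)=\frac{d+1-K}{d+1}\qquad\text{and}\qquad\bp(V=1)=\frac{K(d+3-K)}{(d+1)(d+2)} .
\]
\end{lemma}
\begin{proof}
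The formula for the final value follows by induction on the number of steps. Read backwards, the sequence is a uniformly random lattice path from $0$ to $K-d$ whose maximum is $V$. For integers $a\ge\max\{0,K-d\}$, the reflection principle gives $\bp(V\ge a)=\binom{K+d}{d+a}/\binom{K+d}{d}$. This equals $K/(d+1)$ for $a=1$ and $K(K-1)/((d+1)(d+2))$ for $a=2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inventory}(b)]
Let $Q$ be the number of sales to buyers who are not forced. Every item bought is eventually sold, so
\[
 \iota+\sum_{s\in\cS'\text{ active}}q_s=\be[Q]+\varphi .
\]
Part (a) takes care of the inactive sellers of $\cS'$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
 1-\iota+\be[Q]\ \ge\ (1+\beta k)\,p .
\end{equation}

By (F1) and (F2), $Q$ is the number of decreases of $I$ up to the first time at which $I\ge c$. The number of decreases up to a given time equals $\iota$, plus the number of active sellers of $\cS'$ seen so far, minus the current value of $I$. By (F3), making $b$ inactive does not raise this number at any time, and does not delay the first time at which $I\ge c$. So it does not raise $Q$, and it leaves $p$ unchanged. We may therefore assume that $b$ is inactive. Let $j$ be the number of active buyers.

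\medskip\noindent\emph{Step 1: counting returns.}
A \emph{return} is a step of $I$ from $1$ to $0$. Every return is an unforced sale, unless it is made by the last buyer. Let $\rho$ be the probability that the last buyer makes a return, and let $Y$ equal $1-\iota$ plus the number of returns. Then
\[
 1-\iota+\be[Q]\ge\be[Y]-\rho .
\]
The $k+j$ active agents after $s_0$ divide the order into $k+j+1$ slots, and $I$ is constant on each slot. Given the order of these agents, $b$ lies in a uniformly random slot. So the expected number of slots with $I=0$ is $(k+j+1)p$. A slot has $I=0$ exactly when it is the first slot and $\iota=0$, or it follows a return, or it follows a starved active buyer.

For $j\ge1$, let $p^-$ be the probability that a given active buyer is starved. By symmetry, $p^-$ is also the probability that $b$ would be starved if that buyer were made inactive. Put $\Delta=j(p-p^-)$, with $\Delta=0$ if $j=0$. The count of slots gives
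\[
 \be[Y]=(k+1)p+\Delta .
\]
Since $1-\beta=\beta/n$, inequality \eqref{eq:goal} follows once we show that
\begin{equation}\label{eq:goal2}
 n\rho-n\Delta\ \le\ \beta kp .
\end{equation}
If $j=0$, then $\rho=0$ and this is clear. Assume $j\ge1$.

Let $K$ be the number of active sellers of $\cS'$ who precede the last buyer. Then $\be[K]=\beta k$, and $K$ is independent of the order of the buyers among themselves. Given $K$ and the identity of the last buyer, the active agents between $s_0$ and that buyer are in uniformly random order. Define the event
\[
 \cF=\{K+\iota\le j\}.
\]

\medskip\noindent\emph{Step 2: an upper bound on $\rho$.}
The last buyer is active with probability $j/n$. In that case, the value it finds is described by Lemma~\ref{lem:ballot} with $d=j-1$. Outside $\cF$, this value is at least $2$. On $\cF$, it equals $1$ exactly when $V=1$, or when $V=0$ and $K+\iota=j$. If $K+\iota=j$, then $\bp(V=0\mid K)=\iota/j$. Hence
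\begin{equation}\label{eq:rho}
 n\rho\ \le\ \be\left[\left(\frac{K(j+2-K)}{j+1}+\iota\right)\bo_{\cF}\right].
\end{equation}

\medskip\noindent\emph{Step 3: a lower bound on $\Delta$.}
Let $g_0,\dots,g_n$ be the numbers of active sellers of $\cS'$ in the $n+1$ gaps formed by the buyers, so that $K=g_0+\dots+g_{n-1}$. Let $a_1,\dots,a_{n-1}\in\{0,1\}$ record which of the buyers other than $b$ are active, in order of arrival. The rank of $b$ among the buyers is uniform on $\{1,\dots,n\}$ and independent of $(g,a)$. If this rank is $i$, then $b$ finds $I=J_i$, where
\[
 J_1=\iota+g_0\qquad\text{and}\qquad J_{i+1}=(J_i-a_i)^++g_i .
\]
Call a pair $(l,i)$ \emph{pivotal} if $a_l=1$, $J_i=0$, and changing $a_l$ to $0$ makes $J_i$ positive. By (F3) and the second description of $p^-$, the expected number of pivotal pairs is $n\Delta$.

Call $l$ a \emph{sale index} if $a_l=1$ and $J_l\ge1$. Suppose that $J$ has a zero after a sale index $l$, and let $i$ be the first such zero. Changing $a_l$ to $0$ raises $J_{l+1}$ by one. This increase persists up to $J_i$, because the values in between are positive. So $(l,i)$ is pivotal. We use this observation twice.
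\begin{itemize}
\item If $J_n=0$, there are exactly $K+\iota$ sale indices, and each is followed by a zero. So there are at least $K+\iota$ pivotal pairs.
\item If $\cF$ holds and $\iota=1$, then $J$ has a zero, since otherwise $0<J_n=1+K-j\le0$. As $J_1\ge1$, a sale index precedes this zero. So there is at least one pivotal pair.
\end{itemize}
On $\cF$, the number of pivotal pairs is therefore at least $K\bo_{J_n=0}+\iota$. Now $J_n$ is the value that $b$ finds when it is the last buyer. Lemma~\ref{lem:ballot} with $d=j$ gives $\bp(J_n=0\mid K)=(j+1-K)/(j+1)$ on $\cF$. Hence
\begin{equation}\label{eq:Delta}
 n\Delta\ \ge\ \be\left[\left(\frac{K(j+1-K)}{j+1}+\iota\right)\bo_{\cF}\right].
\end{equation}

\medskip\noindent\emph{Step 4: comparing the bounds.}
The indicator $\bo_\cF$ is a nonincreasing function of $K$, so $\be[K\bo_\cF]\le\be[K]\,\bp(\cF)$. Subtracting \eqref{eq:Delta} from \eqref{eq:rho} gives
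\[
 n\rho-n\Delta\ \le\ \frac{\be[K\bo_\cF]}{j+1}\ \le\ \beta k\,\frac{\bp(\cF)}{j+1}.
\]
It remains to check that $\bp(\cF)\le(j+1)p$. Make $b$ active, which changes neither $p$ nor $K$. There are now $j+1$ active buyers, and by symmetry each is starved with probability $p$. On $\cF$, the walk decreases at most $K+\iota\le j$ times, so at least one of them is starved. Thus $\bp(\cF)\le(j+1)p$, which proves \eqref{eq:goal2}.
\end{proof}

\end{document}
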